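\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\Loc}{\mathsf{Loc}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Obs}{\mathsf{Obs}}
\newcommand{\obs}{\mathsf{obs}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\init}{l_{\mathsf{init}}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\M}{\mathsf{M}}

\title{A Short Proof of Strategy Correspondence for the Iterated
Multi-Agent Knowledge-Based Subset Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gurov, Goranko and Lundberg studied the multi-agent knowledge-based subset
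construction (MKBSC) for teams playing against Nature, and related the
memoryless strategies of its iterates to finite-memory and knowledge-based
strategies of the original game. We give a short, self-contained proof of
their correspondence and equivalence theorems. It rests on two facts: only the
first iteration can change the set of action--observation traces, and an
agent's knowledge is determined by its own part of a trace. Consequently, a
memoryless profile that wins in an iterate induces winning transducers in the
original game, and the converse holds if the first iterate has perfect
distributed knowledge. This applies to observable reachability and safety
objectives, and to every other objective determined by traces. The transducers
have the same outcomes as the corresponding knowledge-based strategies,
provided that the knowledge update applies both pruning rules of the
construction. A game with four locations shows that this proviso is needed.
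\end{abstract}

\noindent\textbf{Keywords:}
multi-agent games, imperfect information, higher-order knowledge,
knowledge-based strategies, subset construction, traces

\section{Introduction}
\label{sec:intro}

We consider a team of agents that pursue a common objective in a game against
Nature. Each agent has a partial view of the current location. It does not see
the actions of the others, is not told their strategies, and cannot
communicate with them.

\paragraph{Motivation}
The MKBSC \cite{Lun17,GGL} turns such a game $\G$ into a game $\G^\K$ whose
locations record what each agent knows. Iterating it gives games
$\G_0=\G,\G_1,\G_2,\ldots$ that record knowledge of increasing order. The main
result of Gurov, Goranko and Lundberg \cite{GGL} justifies searching these
games for \emph{memoryless} strategies. It comes in two parts. By their
Generalised Strategy Correspondence theorem, a memoryless profile that wins an
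observable reachability objective in $\G_j$ induces winning transducers in
$\G$, and the converse holds if $\G_1$ has \emph{perfect distributed
knowledge} (PDK). By their Generalised Strategy Equivalence theorem, these
transducers behave like knowledge-based strategies of order~$j$.

Their proof relates the \emph{locations} of $\G_j$ to those of $\G$ by an
iterated intersection. It characterises the transitions of $\G_j$ in these
terms by induction on $j$, extends the characterisation to histories, and then
transports outcomes in each direction. We show that this machinery can be
omitted.

\paragraph{Approach}
We compare only \emph{traces}, that is, sequences of joint actions and joint
observations of the original game. Let $T_j$ be the set of traces of $\G_j$.
Inclusions between sets compose, so a look at a single application of the
construction gives
\[
  T_0\subseteq T_1=T_2=\cdots,\qquad\text{with $T_0=T_1$ under PDK.}
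\]
A profile selects a set $W$ of infinite traces, and $W$ is the same whether
the profile is played in $\G_j$ or by transducers in $\G$. For an objective
$\Gamma$, the correspondence theorem thus compares the two statements
$T_j\cap W\subseteq\Gamma$ and $T_0\cap W\subseteq\Gamma$, and the display
settles the comparison.

\paragraph{Contributions}
From two short lemmas we prove both parts of the main result, for any number
of agents and all $j\ge1$ at once (Theorems~\ref{thm:corr}
and~\ref{thm:equiv}). The same lemmas give the two preservation theorems
of~\cite{GGL} for perfect-recall strategies (Theorem~\ref{thm:recall}). The
transfer results cover every objective determined by traces. As
in~\cite{GGL}, PDK is assumed only for the direction from $\G$ to $\G_j$. For
the equivalence theorem, the knowledge update must discard unrealisable
transitions as well as inconsistent tuples. We show that the theorem is false
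if it discards only the latter.

\paragraph{Related work}
The definitions, and the theorems for reachability and safety, are due
to~\cite{Lun17,GGL}. Following a play through a subset construction is a
classical argument~\cite{Reif,CDHR}. Our contribution is the shorter route to
the theorems, and no result from these works is used without proof.
Section~\ref{sec:related} gives a closer comparison.

\paragraph{Structure}
Section~\ref{sec:prelim} recalls the games and the construction.
Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:discussion}
examines the two hypotheses, PDK and pruning. Sections~\ref{sec:related}
and~\ref{sec:conclusion} discuss earlier work and conclude.

\section{Preliminaries on games and their expansions}
\label{sec:prelim}

The notions in this section are those of~\cite{GGL}, in lighter notation.

\begin{definition}[Game]
A \textbf{game} is a tuple $\G=(\Agt,\Loc,\init,\Act,\Delta,\Obs)$, where:
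\begin{itemize}
\item[($i$)] $\Agt$ is a finite non-empty set of \textbf{agents};
\item[($ii$)] $\Loc$ is a finite set of \textbf{locations}, and
  $\init\in\Loc$ is initial;
\item[($iii$)] $\Act=\prod_i\Act_i$ is the finite non-empty set of
  \textbf{joint actions};
\item[($iv$)] $\Delta\subseteq\Loc\times\Act\times\Loc$ is the set of
  \textbf{transitions}, written $v\xrightarrow{a}v'$;
\item[($v$)] $\Obs=\prod_i\Obs_i$, where $\Obs_i$ partitions $\Loc$ into the
  \textbf{observations} of agent~$i$.
\end{itemize}
\end{definition}

We write $\obs_i(v)$ for the block of $\Obs_i$ containing $v$, and call two
locations in one block \textbf{indistinguishable} for~$i$. The set of
\textbf{possible} joint observations is
$\Obs^p=\{(\obs_i(v))_i\mid v\in\Loc\}$. Finiteness of $\Loc$ serves only to
make the transducers below finite, and for one remark in
Section~\ref{sec:pdk}.

\subsection{Plays and objectives}

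A \textbf{path} is a finite or infinite sequence $v_0a_1v_1a_2\ldots$ with
$v_0=\init$ and $v_{k-1}\xrightarrow{a_k}v_k$ for each $k$. A \textbf{play} is
an infinite path, and an \textbf{objective} is a set of plays. A set
$\R\subseteq\bigcup_i\Obs_i$ \textbf{marks} the locations that lie in one of
its members. Its \textbf{observable reachability} objective requires that some
location of the play be marked. Its \textbf{observable safety} objective
requires that all of them be marked.

\subsection{Strategies}

A \textbf{perfect-recall} strategy of agent $i$ is a map $\Obs_i^+\to\Act_i$,
applied to the observations made so far. A \textbf{memoryless} strategy is a
map $\Obs_i\to\Act_i$, applied to the last observation. A \textbf{transducer}
has memory states, an initial state, an output map $\gamma$ and a partial
transition map $\tau$. In state $m$ it plays $\gamma(m)$, and on the next
observation $o$ it moves to $\tau(m,o)$.

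A \textbf{profile} has one strategy for each agent. A path \textbf{follows} a
profile if each of its joint actions is the prescribed one. The
\textbf{outcomes} of a profile are the plays that follow it, and the profile
\textbf{wins} an objective containing all its outcomes. As in~\cite{GGL}, an
unavailable action is modelled simply by the absence of transitions.

\subsection{The MKBSC}

\begin{definition}[MKBSC]
\label{def:mkbsc}
The \textbf{expansion} $\HH^\K$ of a game $\HH$ has the same agents and
actions, and is built in four steps.
\begin{enumerate}
\item \textbf{Projection}: for a set $A$ of locations and $x\in\Act_i$, let
\[
  \post_i(A,x)=\{v'\mid v\xrightarrow{a}v'\text{ for some $v\in A$ and some
  $a$ with $a(i)=x$}\}.
\]
\item \textbf{Expansion}: a \textbf{knowledge state} of $i$ is a non-empty
subset $A$ of an observation of $i$. Its \textbf{$x$-successors} are the
non-empty intersections of $\post_i(A,x)$ with observations of~$i$.
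\item \textbf{Composition}: a location of $\HH^\K$ is a tuple $s$ of knowledge
states, one for each agent, that is \textbf{consistent}: the set
$\bigcap s=\bigcap_i s(i)$ is non-empty. The initial location is
$(\{\init\})_i$. We put $s\xrightarrow{a}s'$ if each $s'(i)$ is an
$a(i)$-successor of $s(i)$ and the step is \textbf{realisable}:
$v\xrightarrow{a}v'$ in $\HH$ for some $v\in\bigcap s$ and $v'\in\bigcap s'$.
Only reachable locations are kept.
\item \textbf{Partition}: $s$ and $s'$ are indistinguishable for $i$ iff
$s(i)=s'(i)$.
\end{enumerate}
The expansion has \textbf{PDK} if $\bigcap s$ is a singleton for each of its
locations~$s$.
\end{definition}

A set $\R$ of observations of $\HH$ is \textbf{translated} to $\HH^\K$ by
marking $s$ when, for some $i$, the set $s(i)$ lies in an observation of $i$
that belongs to~$\R$. The marked locations form a union of observations, so
the translation can be repeated.

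Fix a game $\G$ for the rest of the paper, and put $\G_0=\G$ and
$\G_{j+1}=\G_j^\K$. The symbols $\Obs_i$, $\Obs^p$ and $\obs_i$ now refer
to~$\G$. For $j\ge1$, let $S_i^j$ be the set of knowledge states of $i$ over
$\G_{j-1}$. At a location $s$ of $\G_j$, agent $i$ observes exactly
$s(i)\in S_i^j$. A memoryless strategy in $\G_j$ is therefore given by a map
$\alpha_i:S_i^j\to\Act_i$.

\begin{example}
\label{ex:running}
Take the locations $0,1,2,3$, with $0$ initial. Agent~1 has the actions
$\mathsf a,\mathsf b$ and sees the location. Agent~2 has the actions
$\mathsf c,\mathsf d$ and confuses only $1$ with~$2$. From $0$, the joint
action $(\mathsf a,\mathsf d)$ leads to $2$, and the other three lead to~$1$.
From $1$, the game moves to $3$ if agent~1 plays $\mathsf a$, and to $2$
otherwise. Locations $2$ and $3$ are absorbing.

In $\G_1$, the initial location $t_0$ leads to $u=(\{1\},\{1\})$ under
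$(\mathsf a,\mathsf c)$ and $(\mathsf b,\mathsf c)$, to $u'=(\{1\},\{1,2\})$
under $(\mathsf b,\mathsf d)$, and to $(\{2\},\{1,2\})$ under
$(\mathsf a,\mathsf d)$. On first reaching location $1$, agent~1 thus has the
second-order knowledge state $\{u\}$ if it played $\mathsf a$, and $\{u,u'\}$
if it played~$\mathsf b$.
\end{example}

\section{The iterated MKBSC through its traces}
\label{sec:main}

\subsection{Labels and traces}

We give each location of each $\G_j$ a \textbf{label} $\lambda_i$ in $\Obs_i$,
constant on the observations of $i$ in that game. On $\G_0$, let
$\lambda_i=\obs_i$. For $j\ge1$, all elements of a knowledge state
$A\in S_i^j$ have the same label, which we call $\lambda_i(A)$. For a location
$s$ of $\G_j$, put $\lambda_i(s)=\lambda_i(s(i))$. With
$\lambda=(\lambda_i)_i$, we have
\begin{equation}
\label{eq:label}
  \lambda(s)=\lambda(v)\qquad\text{for every }v\in\textstyle\bigcap s.
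\end{equation}
In particular, $\lambda$ always takes its values in $\Obs^p$.

The \textbf{trace} of a path $v_0a_1v_1\ldots$ is the word
$\lambda(v_0)\,a_1\,\lambda(v_1)\ldots$. Let $T_j$ be the set of traces of all
paths of $\G_j$. A \textbf{trace objective} is a set $\Gamma$ of infinite
words of this form. It applies to all the games $\G_j$: a play wins if its
trace is in~$\Gamma$.

An observable reachability or safety objective, together with all its
translations, is a single trace objective. Indeed, if $v\in\bigcap s$, then
$s(i)$ lies in an observation of $i$ iff $v$ does, so $s$ is marked iff $v$
is. By~\eqref{eq:label}, a location $s$ of any $\G_j$ is therefore marked iff
$\lambda_i(s)\in\R$ for some~$i$.

\begin{lemma}[Traces]
\label{lem:traces}
$T_0\subseteq T_1=T_2=\cdots$. If $\G_1$ has PDK, then $T_0=T_1$.
\end{lemma}

\begin{proof}
Let $v_0a_1v_1\ldots$ be a path of $\G_j$. Start from the initial location
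$s_0$ of $\G_{j+1}$, and let $s_k(i)$ be the $a_k(i)$-successor of
$s_{k-1}(i)$ that contains $v_k$. It exists because, inductively,
$v_{k-1}\in s_{k-1}(i)$. Then $v_k\in\bigcap s_k$, and
$v_{k-1}\xrightarrow{a_k}v_k$ realises $s_{k-1}\xrightarrow{a_k}s_k$. So
$s_0a_1s_1\ldots$ is a path of $\G_{j+1}$, with the same trace
by~\eqref{eq:label}. Hence $T_j\subseteq T_{j+1}$.

Suppose that $\G_{j+1}$ has PDK. Given one of its paths $s_0a_1s_1\ldots$,
write $\bigcap s_k=\{v_k\}$. Realisability says that $v_0a_1v_1\ldots$ is a
path of $\G_j$, again with the same trace. Hence $T_{j+1}\subseteq T_j$.
Finally, for $j\ge1$ the game $\G_{j+1}$ always has PDK: two elements of
$\bigcap s$ are tuples that are indistinguishable for every agent, so they
agree in every component.
\end{proof}

The second lemma says that an agent's next knowledge state is determined by
its action and by what it observes in the \emph{original} game. For $j\ge1$,
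$A\in S_i^j$, $x\in\Act_i$ and $o\in\Obs_i$, let
\[
  U_i^j(A,x,o)=\{v\in\post_i(A,x)\mid\lambda_i(v)=o\},
\]
where $\post_i$ is taken in $\G_{j-1}$.

\begin{lemma}[Determinism]
\label{lem:det}
If $U_i^j(A,x,o)$ is non-empty, it is the unique $x$-successor of $A$ with
label $o$. Otherwise there is no such successor.
\end{lemma}

\begin{proof}
The $x$-successors of $A$ partition $\post_i(A,x)$ by observation, and the
non-empty sets $U_i^j(A,x,o)$ partition it by label. Observations determine
labels, so it suffices to show that any $v,w\in\post_i(A,x)$ with
$\lambda_i(v)=\lambda_i(w)$ are indistinguishable for~$i$. For $j=1$ this is
the definition of $\lambda_i$. For $j>1$, the elements of $A$ share their
$i$-th component $C\in S_i^{j-1}$. Both $v(i)$ and $w(i)$ are $x$-successors
of $C$, with the same label, so $v(i)=w(i)$ by induction on~$j$.
\end{proof}

\subsection{Strategy correspondence}

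\begin{definition}[Induced Transducer]
\label{def:transducer}
Let $\alpha_i:S_i^j\to\Act_i$. The transducer $\M_i(\alpha_i)$ for $\G$ has
the states $S_i^j$ and the output map $\alpha_i$. It starts in the $i$-th
component of the initial location of $\G_j$. Its transition $\tau_i(A,o)$ is
the $\alpha_i(A)$-successor of $A$ with label $o$, if there is one.
\end{definition}

This is well defined by Lemma~\ref{lem:det}. In~\cite{GGL} the successor $B$
is selected by the condition $\hat B\subseteq o$, where
$\hat B\subseteq\Loc$ results from repeatedly passing to the common $i$-th
component. That passage preserves labels, so the condition says
$\lambda_i(B)=o$ and the two definitions agree.

\begin{theorem}[Strategy Correspondence]
\label{thm:corr}
Let $j\ge1$, let $\alpha=(\alpha_i)_i$ be a memoryless profile in $\G_j$, and
let $\M(\alpha)=(\M_i(\alpha_i))_i$. Let $\Gamma$ be a trace objective, for
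instance an observable reachability or safety objective with its translation
to~$\G_j$.
\begin{itemize}
\item[($i$)] If $\M(\alpha)$ wins $\Gamma$ in $\G$ and $\G_1$ has PDK, then
$\alpha$ wins $\Gamma$ in $\G_j$.
\item[($ii$)] If $\alpha$ wins $\Gamma$ in $\G_j$, then $\M(\alpha)$ wins
$\Gamma$ in $\G$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $W$ be the set of infinite words $o_0a_1o_1\ldots$ such that each
$\M_i(\alpha_i)$, reading $o_1(i)\,o_2(i)\ldots$, passes through states
$m_0^i,m_1^i,\ldots$ with $a_{k+1}(i)=\alpha_i(m_k^i)$ for all $k$. By
definition, a play of $\G$ follows $\M(\alpha)$ iff its trace is in~$W$.

Likewise, a play $s_0a_1s_1\ldots$ of $\G_j$ follows $\alpha$ iff its trace is
in $W$. Indeed, $m_0^i=s_0(i)$. If $m_k^i=s_k(i)$, the two conditions
prescribe the same action $a_{k+1}(i)$. If that action is played, then
$s_{k+1}(i)$ is the $\alpha_i(m_k^i)$-successor of $m_k^i$ with label
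$o_{k+1}(i)$, which is $m_{k+1}^i$.

Thus $\M(\alpha)$ wins iff $T_0\cap W\subseteq\Gamma$, and $\alpha$ wins iff
$T_j\cap W\subseteq\Gamma$. By Lemma~\ref{lem:traces}, $T_0\subseteq T_j$,
which gives ($ii$), and $T_0=T_j$ under PDK, which gives~($i$).
\end{proof}

The transducers never meet an undefined transition in $\G$. A finite path that
follows them has the trace of a path of $\G_j$, and along that path the
induction above gives $m_k^i=s_k(i)$ up to and including the last step.

\subsection{Strategy equivalence}

An agent can also compute its knowledge recursively, by updating the
lower-order knowledge of all agents in each situation it considers possible.

\begin{definition}[Knowledge Update]
\label{def:update}
Let $\delta_i^1(A,x,o)=\post_i(A,x)\cap o$ for $A\in S_i^1$. For
$A\in S_i^{j+1}$, let $\delta_i^{j+1}(A,x,o)$ consist of the tuples
\[
  t'=\bigl(\delta_h^j(t(h),a(h),p(h))\bigr)_{h\in\Agt},
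  \qquad t\in A,\ a\in\Act,\ p\in\Obs^p,\ a(i)=x,\ p(i)=o,
\]
that survive the pruning of the Composition step: $t'$ is consistent, and the
step $t\xrightarrow{a}t'$ is realisable. An empty value counts as undefined,
and a tuple with an undefined component is discarded.
\end{definition}

The \textbf{$j$-order knowledge-based strategy} given by $\alpha_i$ starts in
the same state as $\M_i(\alpha_i)$. In state $A$ it plays $\alpha_i(A)$, and
on observing $o$ it moves to $\delta_i^j(A,\alpha_i(A),o)$.

\begin{theorem}[Strategy Equivalence]
\label{thm:equiv}
Let $j\ge1$, and let $\alpha$ be a memoryless profile in $\G_j$. With the
update of Definition~\ref{def:update}, the $j$-order knowledge-based profile
given by $\alpha$ has the same outcomes in $\G$ as $\M(\alpha)$.
\end{theorem}

\begin{proof}
We show that $\delta_i^j=U_i^j$ for all $i$, reading empty as undefined. Then
$\delta_i^j(A,\alpha_i(A),o)=\tau_i(A,o)$ by Lemma~\ref{lem:det}, so the two
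strategies of agent $i$ are the same machine.

The case $j=1$ holds by definition. Assume the claim for $j$. By
Lemma~\ref{lem:det}, the component $t'(h)$ in Definition~\ref{def:update} is
the $a(h)$-successor of $t(h)$ with label $p(h)$. So $t'$ is defined and
survives the pruning exactly when it is a location of $\G_j$ with
$t\xrightarrow{a}t'$ and $\lambda(t')=p$. All labels lie in $\Obs^p$, so
letting $t$, $a$ and $p$ vary yields exactly the elements of $\post_i(A,x)$
with label~$o$.
\end{proof}

\subsection{Strategy preservation}

The main result is now proved. The same two lemmas also deal with unbounded
memory.

\begin{theorem}[Strategy Preservation]
\label{thm:recall}
Let $j\ge1$ and let $\Gamma$ be a trace objective. If some perfect-recall
profile wins $\Gamma$ in $\G_j$, then some perfect-recall profile wins
$\Gamma$ in $\G$. The converse holds if $\G_1$ has PDK.
\end{theorem}

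\begin{proof}
The \textbf{view} of agent $i$ on a finite trace is the sequence of its own
actions and labels. A \textbf{policy} maps views to actions. For a profile $f$
of policies, let $W_f$ be the set of infinite words in which all agents act as
$f$ prescribes.

In each game $\G_r$, $r\ge0$, the view of an agent determines its observation
history, trivially for $r=0$ and by Lemma~\ref{lem:det} for $r\ge1$. So each
perfect-recall strategy can be played as a policy. Conversely, each policy can
be played as a perfect-recall strategy, since the agent can read its labels
off its observations and recompute its earlier actions from the policy. Hence
$\G_r$ has a winning perfect-recall profile iff $T_r\cap W_f\subseteq\Gamma$
for some $f$. Apply Lemma~\ref{lem:traces}.
\end{proof}

\section{Follow-up discussion}
\label{sec:discussion}

\subsection{The role of PDK}
\label{sec:pdk}

Theorems~\ref{thm:corr} and~\ref{thm:recall} use PDK only to know that every
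infinite trace of $\G_1$ is a trace of $\G$. This weaker condition can
therefore replace it. The condition holds in every single-agent game, with or
without PDK. There, each element of a knowledge state on a play of $\G_1$ has
a predecessor, under the action played, in the preceding knowledge state.
K\H{o}nig's lemma then supplies a play of $\G$ with the same trace.

\subsection{Pruning in the knowledge update}
\label{sec:pruning}

In the arXiv text of~\cite{GGL}, the definition of the generalised update
refers to the Composition step, but names only the removal of inconsistent
tuples. The proof there equates the update with the transitions of the
expanded game, from which unrealisable steps are removed as well.
Definition~\ref{def:update} follows that proof. Under the other reading, the
equivalence theorem is false already for $j=2$.

\begin{example}
In the game of Example~\ref{ex:running}, suppose that agent~1 plays
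$\mathsf a$ and observes $\{1\}$. Its update of $\{t_0\}$ considers two joint
actions. The first, $(\mathsf a,\mathsf c)$, gives $u$. The second,
$(\mathsf a,\mathsf d)$, gives $u'=(\{1\},\{1,2\})$. This tuple is consistent,
but the step is unrealisable, since $(\mathsf a,\mathsf d)$ does not lead from
$0$ to $1$. Testing consistency alone therefore gives $\{u,u'\}$, while the
transducer moves to~$\{u\}$.

Let agent~2 always play $\mathsf c$. Let agent~1 play $\mathsf b$ at
$\{u,u'\}$ and $\mathsf a$ elsewhere. The transducers visit $0,1,3$, whereas
the weakly pruned update visits $0,1,2$. The outcomes differ, even though
$\G_1$ has PDK because agent~1 sees the location.
\end{example}

\section{Related work}
\label{sec:related}

\subsection{The original proof}

The MKBSC was proposed by Lundberg~\cite{Lun17}. The only earlier proofs of
Theorems~\ref{thm:corr}--\ref{thm:recall} that we know are those
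of~\cite{GGL}, for observable reachability objectives, with remarks on safety.
Several ingredients of Lemma~\ref{lem:traces} come from there: lifting a play
to the expansion, projecting it back under PDK, and the fact that PDK is
automatic from the second iterate on. That paper also identifies spurious
plays as the obstacle to transfer, and proves equivalence by identifying the
two transition functions.

The difference lies in what is carried through the iteration. In~\cite{GGL} it
is a relation between the locations of $\G_j$ and of $\G$. This calls for the
iterated intersection, a characterisation lemma for one expansion and a second
one for $j$ expansions, and the extension of both to histories. Outcomes are
then transported in both directions for each of three classes of strategies:
perfect-recall, first-order and $j$-order. Here only a label is carried, and
all six transfers are instances of Lemma~\ref{lem:traces}. The uniqueness
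required by the definition of the $j$-order transducer is proved along the
way, in Lemma~\ref{lem:det}.

\subsection{Subset constructions and higher-order knowledge}

Comparing a subset construction with its source through their languages goes
back to Rabin and Scott~\cite{RS}. The construction for one imperfectly
informed player is due to Reif~\cite{Reif}, and was developed by Chatterjee,
Doyen, Henzinger and Raskin~\cite{CDHR}. Gripon and Serre~\cite{GS} convert
strategies between a game and its knowledge arena by reading observations off
knowledge states and recomputing knowledge during play. The proof of
Theorem~\ref{thm:recall} uses this standard conversion. Other constructions
for nested knowledge include van der Meyden's $k$-trees~\cite{Mey}, the
epistemic unfolding of Berwanger, Kaiser and Puchala~\cite{BKP}, and the
iterated powerset arenas of Maubert and Pinchinat~\cite{MP}.

\section{Conclusion}
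\label{sec:conclusion}

We have derived the correspondence, equivalence and preservation theorems for
the iterated MKBSC from one lemma on traces and one on determinism.

\paragraph{Conclusions}
For trace objectives, the only obstacle to transferring a strategy from $\G$
to an iterate is a trace added by the first expansion, and PDK rules out such
traces. Later expansions keep the traces fixed. Their effect is to give each
agent more memory, which it maintains from its own actions and observations.

\paragraph{Future work}
It would be useful to know for which games the first expansion adds no traces,
and whether the trace viewpoint helps to decide when the iteration stabilises,
a phenomenon discussed in~\cite{GGL}.

\end{document}
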